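# The cost of direction in exact designs for the interference model

Claude

*Autonomous unpublished manuscript*

**Abstract.** For approximate designs with a persymmetric within-block covariance matrix, allowing the left and right neighbor effects to differ is known to leave the optimal information on the direct effects unchanged. We ask what it costs for exact designs. Every design with $t$ treatments can be modified, by reversing some blocks and repeating at most $9t-5$, so that its information matrix under unequal neighbor effects dominates that of the original design under equal ones. The bound does not depend on the number of blocks, the block size or the covariance matrix, and the constant $9$ in it is best possible. Consequently, the optimal exact designs with $n$ blocks for the two models differ in efficiency by at most $29t/n$ under all the usual criteria. The orders $t$ and $t/n$ cannot be improved, even with uncorrelated errors and arbitrary competing designs.

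## 1. Introduction

In a field trial, the yield of a plot often responds to the treatments on the adjacent plots. Interference models account for this by giving each treatment a left and a right neighbor effect. Optimal designs for circular blocks were found by Druilhet (1999), Bailey and Druilhet (2004) and Zheng, Ai and Li (2017). Blocks without guard plots were treated by Kunert and Martin (2000), Kunert and Mersmann (2011) and Zheng (2015).

Zheng (2015) compared the *directional* model, in which the two neighbor effects are unrelated, with the *undirectional* model, in which they are equal. For a persymmetric covariance matrix, his Lemma 5 shows that the optimal information matrices coincide. Li, Zheng and Ai (2015) made a related comparison for proportional effects. In approximate theory, then, the $t$ additional parameters are free. An experimenter has to use whole blocks, and this raises a question that we have not found in the literature. Given an exact design for the undirectional model, how many more blocks are needed to do equally well under the directional model?

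Existing methods give three answers for a design with $n$ blocks. One can add the reverse of every block, which costs $n$ blocks. This is the foldover of Box and Hunter (1961); see Georgiou, Evangelaras and Stylianou (2026) for a setting in which a full foldover is forced. One can reduce the support of an approximate design by Carathéodory's theorem and round it as in Pukelsheim and Rieder (1992), which costs order $t^2$. Finally, spectral rounding, developed for single observations by Allen-Zhu et al. (2021), has a relative loss of order $\sqrt{t/n}$, corresponding to order $\sqrt{nt}$ blocks. That rate cannot be improved for general $E$-optimality problems [Nikolov, Singh and Tantipongpipat (2019)].

This paper shows that $9t-5$ blocks suffice for every design and for all criteria at once. Only the original blocks and their reverses are used, and for such modifications the constant $9$ is sharp.

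Choosing which blocks to reverse is a matrix signing problem. The norm of a signed sum has been bounded by Marcus, Spielman and Srivastava (2015), Kyng, Luh and Song (2020) and Bownik (2023), and algorithmically by Ezeunala and Jiang (2026) and Jadbabaie, Saberi and Sra (2026). Applied directly, these bounds require every block to have small leverage, and they leave some loss of information. We borrow the stable polynomials of that literature and the barrier of Batson, Spielman and Srivastava (2012). The new step is to maximize such a polynomial jointly over the weights of the repeated blocks and over a rescaling of each block. The sharp bound then follows from a stationarity identity, much as in the theorem of Kiefer and Wolfowitz (1960).

Let $\Omega_{n,k,t}$ be the set of designs with $n$ blocks of size $k\ge3$ and $t\ge2$ treatments. The directional model is
$$Y_{dij}=\mu+\beta_i+\tau_{d(i,j)}+\lambda_{d(i,j-1)}+\rho_{d(i,j+1)}+\varepsilon_{ij},$$
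where $d(i,j)$ is the treatment on plot $j$ of block $i$, and terms referring to plots $0$ and $k+1$ are absent. The errors have covariance $I_n\otimes\Sigma$ with $\Sigma$ known and positive definite. Write $\lambda=\alpha+\delta$, $\rho=\alpha-\delta$ and $\theta=(\tau',\alpha')'$. The undirectional model is the submodel $\delta=0$.

For a block sequence $s$, let $T_s$ be its $k\times t$ incidence matrix. Put $L_s=HT_s$ and $R_s=H'T_s$, where $H=(\mathbb I_{i=j+1})$. Let $J_k=1_k1_k'$, $B_k=I_k-J_k/k$ and $\tilde B=\Sigma^{-1}-\Sigma^{-1}J_k\Sigma^{-1}/1_k'\Sigma^{-1}1_k$. The information on $(\theta,\delta)$ in the block is
$$A_s=(T_s\,|\,L_s+R_s\,|\,L_s-R_s)'\,\tilde B\,(T_s\,|\,L_s+R_s\,|\,L_s-R_s)=\begin{pmatrix}S_s&X_s\\X_s'&D_s\end{pmatrix},$$
where $S_s$ has order $2t$. A subscript $d$ denotes the sum over the blocks of $d$. The information matrices for $\tau$ under the directional and undirectional models, $C_d$ and $\tilde C_d$, are the Schur complements for $\tau$ in $A_d$ and $S_d$. In the Loewner order, $C_d\le\tilde C_d$.

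We assume that $\tilde B$ is *persymmetric*, that is, $\Delta\tilde B\Delta=\tilde B$ for $\Delta=(\mathbb I_{i+j=k+1})$. This holds whenever $\Sigma$ is persymmetric, and in particular for stationary errors. The reverse $\bar s$ of $s$ has $T_{\bar s}=\Delta T_s$, $L_{\bar s}=\Delta R_s$ and $R_{\bar s}=\Delta L_s$. Hence
$$S_{\bar s}=S_s,\qquad D_{\bar s}=D_s,\qquad X_{\bar s}=-X_s.\tag{1}$$

An *$m$-extension* of $d\in\Omega_{n,k,t}$ is a design with $n+m$ blocks, obtained by adding $m$ copies of blocks of $d$ and then reversing any of the blocks. A design $e$ *matches* $d$ if
$$A_e\ge\operatorname{diag}(S_d,0),\qquad\text{or equivalently}\qquad S_e-X_eD_e^-X_e'\ge S_d.\tag{2}$$
In that case $e$, analyzed under the directional model, estimates every linear function of $\theta$ at least as precisely as $d$ does under the undirectional model. This covers the direct effects, so that $C_e\ge\tilde C_d$, and also the total effects $\tau+\lambda+\rho$.

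Section 2 collects the facts on stable polynomials that we need. Section 3 proves the bound $9t-5$ and compares the optimal exact designs of the two models. Section 4 shows that $9$ cannot be lowered. Section 5 gives a lower bound of order $t$ that holds for type-$H$ covariance matrices and against all designs. Examples follow in Section 6.

## 2. Stable polynomials of a matrix argument

In this section $M,P,A,B,C$ denote real symmetric matrices of order $\nu$, and monotonicity refers to the Loewner order. For a real polynomial $f$ in the entries of $M$, let $\partial_Af$ be its derivative in the direction $A$, and define
$$\psi_A^f=\partial_Af/f,\qquad U(f)=\{M: f(M+P)>0\text{ for all }P\ge0\}.$$
Call $f$ *stable* if $f(M+\mathrm iP)\ne0$ whenever $P>0$. Let $\mathcal F$ be the set of stable $f$ with $U(f)\neq\emptyset$. For example, $\det\in\mathcal F$, the set $U(\det)$ is the positive definite cone, and $\psi_A^{\det}(M)=\operatorname{tr}(M^{-1}A)$.

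We quote one fact from Marcus, Spielman and Srivastava (2015); see also Bownik (2023), Lemma 2.20. Suppose a real polynomial $g(x_1,\dots,x_r)$ has no zero with all $\operatorname{Im}x_j>0$ and is positive on $[0,\infty)^r$. Then on that orthant each $\partial_jg/g$ is nonnegative and nonincreasing in every variable. Taking $g=f(M+x_1A+x_2B+x_3I)$ with $A,B\ge0$ gives, for $f\in\mathcal F$,
$$\psi_A^f\text{ is nonnegative and nonincreasing on }U(f).\tag{3}$$
In particular $f$ is nondecreasing on $U(f)$. Therefore, for polynomials $f_j\in\mathcal F$ of bounded degree,
$$f_j\to f,\quad M_j\to M,\quad M_j\in U(f_j),\quad f(M)>0\quad\Longrightarrow\quad M\in U(f).\tag{4}$$
Also, by Hurwitz's theorem, $x\mapsto f(M+xA)$ is real-rooted or identically zero when $A\ge0$.

The next three lemmas adapt known arguments. Lemma 1(iii) corresponds to Lemma 2.22 of Bownik (2023), who also used operators of the form $1-\partial_A\partial_B$ to sign matrices of higher rank. Lemma 3 is a version of the lower barrier of Batson, Spielman and Srivastava (2012).

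**Lemma 1.** *Let $f\in\mathcal F$ and $A\ge0$.*

(i) *The polynomial $g=(1+\partial_A)f$ belongs to $\mathcal F$, and $U(f)\subset U(g)$. The same holds for $g=\partial_Af$ unless it is zero.*

(ii) *If $M\in U(f)$ and $\psi_A^f(M)<1$, then $M-A\in U(f)$. In particular, $U(f)$ is open.*

(iii) *If $M\in U((1+\partial_A)f)$, then $M+A\in U(f)$.*

*Proof.* (i) Let $W=M+\mathrm iP$ with $P>0$. The zeros of $x\mapsto f(W+xA)$ lie in the open lower half-plane, so $\psi_A^f(W)$ is zero or has negative imaginary part. By the open mapping theorem, either $\partial_Af\equiv0$ or $\operatorname{Im}\psi_A^f(W)<0$ for all such $W$. This gives stability. The inclusions follow from (3), since a zero of $\psi_A^f$ at $M\in U(f)$ would make $\partial_Af$ vanish at every $M+P$ with $P\ge0$.

(ii) Fix $P\ge0$. The zeros of $x\mapsto f(M+P+xA)$ are negative numbers $-r_j$, and $\sum_j1/r_j=\psi_A^f(M+P)<1$. Thus every $r_j>1$, and $f(M+P-A)>0$. Taking for $A$ a small multiple of $I$ shows that $U(f)$ is open.

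(iii) Fix $P\ge0$ and put $g(x)=f(M+P+xA)$. Then $g+\dot g>0$ on $[0,\infty)$. So $g$ is real-rooted and eventually positive, and $e^xg(x)$ increases strictly on $[0,\infty)$. Suppose $g(1)\le0$. Then $g(0)<0$, and the only nonnegative zero of $g$ is a simple zero $r\ge1$. Hence $\dot g(0)/g(0)\ge-1/r\ge-1$. This gives $g(0)+\dot g(0)\le0$, a contradiction. $\square$

**Lemma 2.** *Let $f\in\mathcal F$ and $A,B\ge0$. Put $h=(1-\partial_A\partial_B)f$ and $\chi=\partial_A\partial_Bf/f$.*

(i) *On $U(f)$, the function $\chi$ is nonincreasing and $0\le\chi\le\psi_A^f\psi_B^f$.*

(ii) *We have $h\in\mathcal F$ and $U(h)=\{M\in U(f):\chi(M)<1\}$. On this set, $h\le f$ and $\psi_C^f\le\psi_C^h$ for all $C\ge0$.*

(iii) *If $M\in U(h)$, then $M+A-B$ or $M-A+B$ belongs to $U(f)$.*

*Proof.* If $\chi\equiv0$, then (i) and (ii) are immediate. Otherwise
$$\chi=\psi_A^f\,\psi_B^{\partial_Af}=\psi_A^f\psi_B^f+\partial_B\psi_A^f,$$
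and (i) follows from (3) and Lemma 1(i). A product of two numbers in the open lower half-plane is never $1$, so $h=(1-\chi)f$ is stable. By (i), $U(h)$ contains $\{M\in U(f):\chi(M)<1\}$. This set is nonempty, because $\psi_A^f\le\|A\|\psi_I^f$ and $\psi_I^f(M+xI)\to0$ as $x\to\infty$.

Conversely, let $M\in U(h)$ and $x_0=\inf\{x\ge0:M+xI\in U(f)\}$. Since $f\ge h$ on $U(f)$, we have $f(M+x_0I)>0$. Then $M+x_0I\in U(f)$ by (4), and openness forces $x_0=0$. This identifies $U(h)$. The identity $\psi_C^h-\psi_C^f=-\partial_C\chi/(1-\chi)$ completes (ii).

For (iii), assume by symmetry that $\psi_A^f(M)\ge\psi_B^f(M)$, and let $g=(1+\partial_A)f$. Then $M\in U(g)$, and at $M$ we have $\psi_B^g=(\psi_B^f+\chi)/(1+\psi_A^f)<1$. Parts (ii) and (iii) of Lemma 1 give $M-B\in U(g)$ and then $M-B+A\in U(f)$. $\square$

**Lemma 3.** *Let $f\in\mathcal F$, and let $P$ be a convex combination of finitely many matrices $P_j\ge0$. Suppose that $M=M_0+wP$ belongs to $U(f)$ and that $\psi_P^f(M)\le1/2$. If $m\ge0$ is an integer with $w<2+2m/3$, then $M_0+P_{j_1}+\dots+P_{j_m}\in U(f)$ for some $j_1,\dots,j_m$.*

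*Proof.* By Lemma 1(ii), $M_1=M-\frac23P\in U(f)$. Put $h=(1+\partial_P)f$. We claim that $\psi_P^h(M_1)\le1/2$.

Let $\phi(x)=\psi_P^f(M+xP)=\sum_l1/(x+r_l)$, and use subscripts $0$ and $1$ for values at $x=0$ and $x=-2/3$. The claim is trivial if $\phi\equiv0$. Otherwise $1/\phi$ is concave on $[-2/3,0]$, so $1/\phi_0\le1/\phi_1-\frac23\dot\phi_1/\phi_1^2$. Since $3/2\ge1+\phi_0$ and $\phi_1\ge\phi_0$,
$$-\dot\phi_1\ge\tfrac32(\phi_1-\phi_0)\phi_1/\phi_0\ge(\phi_1-\phi_0)(1+\phi_1).$$
Hence $\psi_P^h(M_1)=\phi_1+\dot\phi_1/(1+\phi_1)\le\phi_0\le1/2$.

Now $h$ is a convex combination of the polynomials $f_j=(1+\partial_{P_j})f$, and $M_1\in U(f_j)$ for every $j$. So $\psi_P^{f_j}(M_1)\le1/2$ for some $j$. Repeating this step $m$ times gives $g=\prod_{l=1}^m(1+\partial_{P_{j_l}})f$ such that $M_0+(w-2m/3)P\in U(g)$, with $\psi_P^g\le1/2$ at that point. As $w-2m/3<2$, we have $M_0\in U(g)$, by Lemma 1(ii) if $w>2m/3$ and trivially otherwise. It remains to apply Lemma 1(iii) $m$ times. $\square$

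## 3. Reversal and repetition: A bound free of the number of blocks

By (1), the problem can be stated for arbitrary nonnegative definite matrices
$$A_i^\pm=\begin{pmatrix}S_i&\pm X_i\\\pm X_i'&D_i\end{pmatrix},\qquad1\le i\le n.$$
An $m$-extension of this family is a sum of $n+m$ of these matrices in which every index $i$ occurs. Let $S=\sum_iS_i$, $D=\sum_iD_i$ and $\nu=\operatorname{rank}S+\operatorname{rank}D$.

Suppose for the moment that $S>0$ and $D>0$. For $w\in[0,\infty)^n$ and $\gamma\in(0,1]^n$, define
$$\bar A_i=\operatorname{diag}(S_i,D_i),\qquad M_0=\operatorname{diag}(0,D),\qquad M_w=M_0+\sum_iw_i\bar A_i,$$
$$V_i^\pm=\frac12\begin{pmatrix}\gamma_iS_i&\pm X_i\\\pm X_i'&D_i/\gamma_i\end{pmatrix},\qquad f_\gamma=\prod_{i=1}^n\bigl(1-\partial_{V_i^+}\partial_{V_i^-}\bigr)\det.$$
Each $V_i^\pm$ is congruent to $A_i^\pm$, so $f_\gamma\in\mathcal F$ by Lemma 2. The difference $V_i^+-V_i^-=A_i^+-\bar A_i$ does not depend on $\gamma_i$, which leaves us free to optimize over $\gamma$.

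**Lemma 4.** *For every $0<\eta<1$ there are $\gamma\in[\eta,1]^n$ and $w\in[0,\infty)^n$ such that $M_w\in U(f_\gamma)$,*
$$\psi_{\bar A_i}^{f_\gamma}(M_w)\le\tfrac12\quad(1\le i\le n),\qquad\text{and}\qquad\sum_iw_i\le2\nu+4n\eta^2.$$

*Proof.* Maximize
$$\log f_\gamma(M_w)-\tfrac12\sum_iw_i\tag{5}$$
over $\gamma\in[\eta,1]^n$ and $w\ge0$, subject to $M_w\in U(f_\gamma)$. The constraint holds when all $w_i$ are large. By Lemma 2(ii), $f_\gamma(M_w)\le\det M_w$ on the feasible set. A maximizing sequence is therefore bounded, and $f_\gamma(M_w)$ stays away from zero along it. By (4), the maximum is attained.

Fix a maximizer, write $f=f_\gamma$, and evaluate all functions below at $M=M_w$. Since $U(f)$ is open, varying $w_i$ gives
$$\psi^f_{\bar A_i}\le\tfrac12,\quad\text{with equality if }w_i>0.\tag{6}$$

Next we vary $\gamma_i$. Let $f^{(i)}$ be $f$ with the $i$th operator omitted, and put
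$$\chi_i=\frac{\partial_{V_i^+}\partial_{V_i^-}f^{(i)}}{f^{(i)}},\qquad u_i=\psi^{f^{(i)}}_{\operatorname{diag}(S_i,0)},\qquad v_i=\psi^{f^{(i)}}_{\operatorname{diag}(0,D_i)}.$$
Then $f=(1-\chi_i)f^{(i)}$. By Lemma 2(ii) and (6), we have $M\in U(f^{(i)})$ and $u_i+v_i\le1/2$. A change of $\gamma_i$ that lowered $\chi_i$ would keep $M$ feasible, again by Lemma 2(ii), and would increase (5). So $\gamma_i$ minimizes $\chi_i$. Lemma 2(i) and the inequality of the arithmetic and geometric means now give
$$\chi_i\le\tfrac14(cu_i+v_i/c)^2\qquad\text{for every }c\in[\eta,1].$$
If $2v_i\ge\eta^2$, the choice $c=\sqrt{2v_i}$ gives $\chi_i\le\frac12v_i(1-v_i)^2$, whence $\chi_i/(1-\chi_i)\le v_i/2$. Otherwise $c=\eta$ gives $\chi_i\le\eta^2/4$. In both cases,
$$\frac{\chi_i}{1-\chi_i}\le\frac{v_i}2+\eta^2.\tag{7}$$

Finally, expand the product defining $f$. A term containing $j$ of the second-order operators is homogeneous of degree $\nu-2j$. Euler's identity therefore gives $\partial_Mf=\nu f+2\sum_i\partial_{V_i^+}\partial_{V_i^-}f^{(i)}$. Dividing by $f$ and using (7),
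$$\psi_M^f=\nu+2\sum_i\frac{\chi_i}{1-\chi_i}\le\nu+\sum_iv_i+2n\eta^2.$$
On the other hand, by Lemma 2(ii) and (6),
$$\psi_M^f=\sum_i\psi^f_{\operatorname{diag}(0,D_i)}+\sum_iw_i\psi^f_{\bar A_i}\ge\sum_iv_i+\tfrac12\sum_iw_i.$$
The sum of the $v_i$ cancels, and the lemma follows. $\square$

**Theorem 1.** *If $\nu\ge1$, the family $\{A_i^\pm\}$ has a $(3\nu-2)$-extension that is at least $\operatorname{diag}(S,0)$.*

*Proof.* If $S=0$ or $D=0$, then all $X_i$ vanish and any extension will do. Otherwise, every $A_i^\pm$ annihilates $\ker S\oplus\ker D$. Restricting to the orthogonal complement, we may assume $S>0$ and $D>0$.

Take $\gamma$ and $w$ from Lemma 4 with $4n\eta^2<2/3$. For $m=3\nu-2$ we have $\sum_iw_i<2+2m/3$. Also $\sum_iw_i>0$, because $M_w>0$. The matrix $P=\sum_iw_i\bar A_i/\sum_iw_i$ is a convex combination of the $A_i^\pm$, and $\psi_P^{f_\gamma}(M_w)\le1/2$. By Lemma 3, there is a sum $Q$ of $m$ of the matrices $A_i^\pm$ such that $M_0+Q\in U(f_\gamma)$.

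Now remove the $n$ operators from $f_\gamma$ one at a time by Lemma 2(iii). This produces signs $\sigma_i$ with
$$M_0+Q+\sum_i\sigma_i(V_i^+-V_i^-)\in U(\det).$$
The matrix on the left equals $Q+\sum_iA_i^{\sigma_i}-\operatorname{diag}(S,0)$, which is thus positive definite. $\square$

To compare designs of equal size, we also need to delete blocks. The following standard consequence of the upper barrier method is proved in the Appendix.

**Lemma 5.** *Let $S_1,\dots,S_n\ge0$ have a sum $S$ of rank $p$, and let $1\le m<n$. There is a set $\mathcal I$ of $m$ indices with $\sum_{i\in\mathcal I}S_i\le(\sqrt p+\sqrt m)^2S/(n-m)$.*

**Theorem 2.** *Suppose $\tilde B$ is persymmetric, and let $d\in\Omega_{n,k,t}$ be arbitrary.*

(i) *Some $(9t-5)$-extension of $d$ matches $d$.*

(ii) *There is $e\in\Omega_{n,k,t}$ with $A_e\ge(1-29t/n)\operatorname{diag}(S_d,0)$, and hence $C_e\ge(1-29t/n)\tilde C_d$.*

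*Proof.* Since $\tilde BT_s1_t=0$, we have $\operatorname{rank}S_d\le2t-1$ and $\nu\le3t-1$. Adding blocks preserves (2), so (i) follows from (1) and Theorem 1.

For (ii), we may assume $n>29t$. Delete $9t$ blocks according to Lemma 5. As $(3+\sqrt2)^2<20$, the remaining design $d_0$ satisfies
$$S_{d_0}\ge\Bigl(1-\frac{20t}{n-9t}\Bigr)S_d\ge\Bigl(1-\frac{29t}n\Bigr)S_d.$$
Take for $e$ a $9t$-extension of $d_0$ that matches $d_0$. $\square$

Let $\Phi$ be a nonnegative criterion that is nondecreasing in the Loewner order and satisfies $\Phi(cC)=c\Phi(C)$ for $c>0$. The $A$-, $D$-, $E$- and $T$-criteria are of this form. Let $\Phi_n$ and $\tilde\Phi_n$ be the maxima of $\Phi(C_d)$ and $\Phi(\tilde C_d)$ over $\Omega_{n,k,t}$. Theorem 2 gives an exact-design counterpart of Lemma 5(ii) of Zheng (2015).

**Corollary 1.** *If $\tilde B$ is persymmetric, then for all $n,k,t$,*
$$(1-29t/n)\,\tilde\Phi_n\le\Phi_n\le\tilde\Phi_n\le\Phi_{n+9t-5}.$$

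**Remark 1.** The proof uses only (1) and the number of parameters. It therefore covers circular blocks as well. With neighbor effects at distances $1,\dots,r$, fewer than $3(2r+1)t$ additional blocks suffice.

**Remark 2.** For $t\ge k$, no bound free of $n$ holds in Theorem 2(i) without persymmetry. Let $d$ consist of $n$ copies of $s=(1\,2\cdots k)$. If $o(n)$-extensions matched $d$, a limit would give $(1-c)A_s+cA_{\bar s}\ge\operatorname{diag}(S_s,0)$ for some $c\in[0,1]$. The leading $k\times k$ submatrices give $c(\Delta\tilde B\Delta-\tilde B)\ge0$. This matrix has trace zero, so $c=0$ unless $\tilde B$ is persymmetric. But $c=0$ forces $X_s=0$, whereas $X_s$ contains the nonzero submatrix $\tilde B(H-H')$.

## 4. The best constant

We first construct matrices of rank one for which Theorem 1 is asymptotically sharp, and then realize them by block sequences.

We use the following case of Theorem 1.1 of Silverstein and Bai (1995). Let $W$ be an $N\times p$ standard Gaussian matrix with $N/p\to c>0$. Let $\Lambda$ be a real diagonal matrix whose spectral distribution converges weakly to a probability measure $\pi$. Then the spectral distribution of $W'\Lambda W/p$ converges vaguely, almost surely, to a nonrandom measure $F$. Its Stieltjes transform $b(x)=\int(\ell-x)^{-1}\,dF(\ell)$ satisfies
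$$x=-\frac1{b(x)}+c\int\frac{\ell}{1+\ell b(x)}\,d\pi(\ell),\qquad\operatorname{Im}x>0.\tag{8}$$

**Lemma 6.** *Let $a\in\{1,2\}$ and $0<\kappa<\kappa_a=(1+\sqrt{2a})^2$. For all large $q$, there are finitely many vectors $g_i\in\mathbb Z^{aq}$ and $h_i\in\mathbb Z^q$ such that the family with $S_i=g_ig_i'$, $X_i=g_ih_i'$ and $D_i=h_ih_i'$ has no $\lfloor\kappa q\rfloor$-extension that is at least $\operatorname{diag}(S,0)$.*

*Proof.* Put $p=aq$, $m=\lfloor\kappa q\rfloor$, $r=\lceil\sqrt q\,\rceil$ and $n=qr$. Divide the indices into $q$ groups of size $r$, and let $h_i$ be the $j$th unit vector for $i$ in group $j$. Let $G$ be the $n\times p$ matrix with rows $g_i'$.

*Step 1: reduction to a quadratic form.* Suppose an extension uses index $i$ exactly $1+m_i$ times, with signs adding up to $\sigma_i$. Let $\mu_j$ be the sum of the $m_i$ over group $j$, and let $\sigma_{(j)}$ be the vector of the $\sigma_i$ in that group. Taking a Schur complement, the extension is at least $\operatorname{diag}(S,0)$ if and only if $G'\Gamma G\ge0$. Here $\Gamma$ is block diagonal, with blocks
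$$\Gamma_j=\operatorname{diag}(m_i:i\text{ in group }j)-\frac{\sigma_{(j)}\sigma_{(j)}'}{r+\mu_j}.$$
Since $|\sigma_i|\le1+m_i$, the Cauchy–Schwarz inequality gives
$$-I\le\Gamma\le\operatorname{diag}(m_1,\dots,m_n).\tag{9}$$
Test $\Gamma_j$ on the part of $\sigma_{(j)}$ where $m_i=0$. If $\mu_j<r$, this shows that $\Gamma_j$ has an eigenvalue at most $-(r-\mu_j)/(r+\mu_j)$. All but $m/\sqrt r=o(q)$ groups have $\mu_j\le\sqrt r$. Thus $\Gamma$ has $q-o(q)$ eigenvalues equal to $-1+o(1)$. Its rank is at most $N=m+q$.

The set of $G$ for which every extension fails is open and invariant under scaling. If it is nonempty, it contains an integer matrix. Suppose therefore that it is empty for infinitely many $q$, and let $G$ be standard Gaussian. There are at most $2^n(2n)^m=e^{o(q^2)}$ extensions, so one of them succeeds with probability at least $e^{-o(q^2)}$.

Let $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_N)$ list the nonzero eigenvalues of its matrix $\Gamma$, padded with zeros. By rotational invariance, an $N\times p$ standard Gaussian matrix $W$ satisfies
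$$\mathbb P(W'\Lambda W\ge0)\ge e^{-o(q^2)}.\tag{10}$$
By (9), the measures $q^{-1}\sum_l\delta_{\ell_l}$ are tight. Pass to a subsequence along which they converge to a measure $\omega$ on $[-1,\infty)$. Then (8) holds with $c\pi=\omega/a$, and $\omega(\{-1\})\ge1$. As the $m_i$ are integers, $m_i/(1+bm_i)\le m_i/(1+b)$ for $b>0$. Together with (9), this yields
$$\int\frac\ell{1+\ell b}\,d\omega(\ell)\le\frac\kappa{1+b}-\frac1{1-b},\qquad0<b<1.\tag{11}$$

*Step 2: $F$ is supported on $[0,\infty)$.* Let $\zeta(W)$ be the Frobenius distance from $W$ to the event in (10). Gaussian concentration gives $\mathbb P(\zeta=0)\le\exp\{-(\mathbb E\zeta)^2/2\}$, so $\mathbb E\zeta=o(q)$. Hence there is $\eta=\eta_q\to0$ such that, with probability tending to one,
$$W=W_0+Z,\qquad W_0'\Lambda W_0\ge0,\qquad\|Z\|_F\le\eta q,\qquad\|W\|=O(\sqrt q).$$

Fix $K\ge1$. At most $\eta q$ singular values of $Z$ exceed $\sqrt{\eta q}$, and at most $m/K$ of the $\ell_l$ exceed $K$. So on a subspace of codimension at most $\eta q+m/K$, every $u$ satisfies $|Zu|\le\sqrt{\eta q}\,|u|$, and $(Zu)_l=0$ whenever $\ell_l>K$. On this subspace,
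$$u'W'\Lambda Wu\ge-K|Zu|\,(2|Wu|+|Zu|)\ge-o(q)|u|^2.$$
It follows that $F((-\infty,0))\le\kappa/(aK)$. Since $K$ is arbitrary, $F((-\infty,0))=0$.

*Step 3: contradiction.* By Step 2, $b(x)$ is positive and continuous on $(-\infty,0)$ and tends to $0$ at $-\infty$. By bounded convergence, (8) extends to every $x<0$ at which $b=b(x)<1$. At such $x$, (11) gives
$$ax\le\frac\kappa{1+b}-\frac ab-\frac1{1-b}\le\frac{\kappa-\kappa_a}{1+b}\le\frac{\kappa-\kappa_a}2.$$
The middle step is the Cauchy–Schwarz inequality $\frac{2a}{2b}+\frac1{1-b}\ge\frac{\kappa_a}{1+b}$. The first inequality prevents $b(x)$ from approaching $1$ at any finite $x$. So the display holds for all $x<0$, which is false near $0$. $\square$

**Theorem 3.** (i) *Let $\kappa<9$. For all large $t$, there are $n$, $k$, a persymmetric $\Sigma$ and $d\in\Omega_{n,k,t}$ such that no $m$-extension of $d$ with $m\le\kappa t$ matches $d$.*

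(ii) *If $\kappa<3+2\sqrt2$, they can be chosen so that no such extension $e$ satisfies even $C_e\ge\tilde C_d$.*

*Proof.* Apply Lemma 6 with $q=t-1$ and a slightly larger $\kappa$, taking $a=2$ for (i) and $a=1$ for (ii). In the first case, split $g_i$ into $g_{i1},g_{i2}\in\mathbb Z^q$. In the second, put $g_{i1}=g_i$ and $g_{i2}=0$.

Let $v\in\mathbb R^k$ consist of $k/6$ copies of $(0,1,0,0,-1,0)$, and let $\Sigma=(vv'+\eta I_k)^{-1}$ with $\eta>0$. Since $\Delta v=-v$ and $1_k'v=0$, the matrix $\Sigma$ is persymmetric and $\tilde B=vv'+\eta B_k$.

Placing a treatment on plot $j$ adds $(v_j,v_{j+1},v_{j-1})$ to its coordinates in $(T_s'v,L_s'v,R_s'v)$, where $v_0=v_{k+1}=0$. Each of the six signed unit vectors of $\mathbb R^3$ occurs in this way $k/6$ times. For large $k$, we can therefore prescribe any given integers for the first $t-1$ treatments, and fill the unused plots with treatment $t$. Choose the $i$th block $s$ of $d$ so that the first $t-1$ coordinates of
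$$T_s'v,\qquad(L_s+R_s)'v,\qquad(L_s-R_s)'v$$
are $2g_{i1}$, $2g_{i2}$ and $2h_i$, respectively.

For (i), restrict $A_e-\operatorname{diag}(S_d,0)$ to the first $t-1$ treatments. As $\eta\to0$, it tends to four times the corresponding matrix of Lemma 6, which has a negative eigenvalue. There are finitely many extensions, so all of them fail for small $\eta$.

For (ii), the coordinates of $(L_s+R_s)'v$ add up to zero, so this vector vanishes. For $\tau=(u',0)'$, it follows that $\tau'\tilde C_d\tau\ge4\sum_i(g_i'u)^2$. On the other hand, $\tau'C_e\tau$ is at most the quadratic form of $A_e$ at $(\tau,0,\delta)$, for any $\delta$. By Lemma 6, this form is below $4\sum_i(g_i'u)^2$ for suitable $u$ and $\delta$ when $\eta$ is small. $\square$

**Remark 3.** Theorems 2(i) and 3(i) show that the worst-case number of repeated blocks needed for (2) is $(9+o(1))t$. If only $C_e\ge\tilde C_d$ is required, they place the constant between $3+2\sqrt2$ and $9$. We have not determined its value.

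## 5. A lower bound for type-$H$ covariance matrices

Theorem 3 uses a special covariance matrix and considers only extensions. We now show that the order $t$ is due to neither restriction. When $\Sigma$ is of type-$H$, the matrix $\tilde B$ is a multiple of $B_k$ [Kushner (1997)], so we take $\Sigma=I_k$.

Let $k=3$, $t\ge3$ and $n=t(t-1)$. Let $d_t$ contain each sequence $(a\,a\,b)$ with $a\ne b$ exactly once. Put
$$z=\frac t{2(t-1)},\qquad y=\frac{4-z}3,\qquad K=(B_t\,|\,zB_t\,|\,0)'.$$
The submatrices of $S_{d_t}$ for $(\tau,\tau)$, $(\tau,\alpha)$ and $(\alpha,\alpha)$ are $\frac{4t}3B_t$, $-\frac t3B_t$ and $\frac23(t-1)I_t$. Hence $\tilde C_{d_t}=tyB_t$. Direct calculation gives the following values, where $a,b,c$ are distinct.

| $s$ | $\operatorname{tr}(K'A_sK)$ |
|---|---|
| $(a\,a\,b)$, $(b\,a\,a)$ | $y$ |
| $(a\,b\,c)$ | $y-2(1-z)/\{3(t-1)\}$ |
| $(a\,b\,a)$ | $\frac23\{(1-2z)^2+(1-z)^2-z^2/t\}$ |
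| $(a\,a\,a)$ | $z/3$ |

Since $1/2<z\le3/4$, the last three values are at most $y-1/(6t)$. Every design $d$ with $n$ blocks thus has $\operatorname{tr}\tilde C_d\le\operatorname{tr}(K'A_dK)\le ny$. So $d_t$ is universally optimal for the undirectional model in the sense of Kiefer (1975). The optimality of the sequences in the first row goes back to Kunert and Martin (2000).

**Theorem 4.** *There is $c_0>0$ such that the following holds for all large $t$. If $m\ge0$, $0\le\eta\le1$, and some $e\in\Omega_{n+m,3,t}$ satisfies $C_e\ge(1-\eta)\tilde C_{d_t}$, then $m+\eta n\ge c_0t$.*

*Proof.* Otherwise there is a sequence $t\to\infty$ with $m+\eta n=o(t)$. The hypothesis says that
$$Q=A_e-\operatorname{diag}\bigl((1-\eta)tyB_t,0,0\bigr)\ge0.$$
Let $n_0$ be the number of blocks of $e$ that are not in the first row of the table. Then
$$0\le\operatorname{tr}(K'QK)\le(m+\eta n)y-n_0/(6t).$$
Hence $n_0=o(t^2)$ and $\operatorname{tr}(K'QK)=o(t)$.

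Let $\|\cdot\|_1$ denote the sum of the absolute entries, and write $P_1\approx P_2$ if $\|P_1-P_2\|_1=o(t^2)$. Let $Z$ be the matrix of signs of $QK$. Each block contributes at most $75$ to the quadratic form of $A_e$ at a column of $Z$. Therefore $\operatorname{tr}(Z'QZ)\le75t(n+m)$, and
$$\|QK\|_1=\operatorname{tr}(Z'QK)\le\{\operatorname{tr}(Z'QZ)\operatorname{tr}(K'QK)\}^{1/2}=o(t^2).$$
This is an approximate form of the linear equations in Theorem 3 of Zheng (2015). We show that it is incompatible with integer replications.

Identify treatments with unit vectors. For $s=(a\,a\,b)$, the rows of $B_3\{T_s+\frac12(L_s+R_s)\}$ are $(a/3-b/2)'$, $(a/3)'$ and $(b/2-2a/3)'$. Premultiplying by $T_s'$, $(L_s+R_s)'$ and $(L_s-R_s)'$ gives
$$(b-a)(b/2-2a/3)',\qquad ba'/3,\qquad ab'-ba'/3-2aa'/3.$$
Reversing the block changes only the sign of the last matrix.

For $a\ne b$, let $N_{ab}$ and $E_{ab}$ be the sum and the difference of the numbers of blocks $(a\,a\,b)$ and $(b\,a\,a)$ in $e$. Put $N_{aa}=E_{aa}=0$. Discarding the $n_0$ other blocks and replacing $z$ by $1/2$ changes $QK$ by $o(t^2)$ in $\|\cdot\|_1$. Since $(1-\eta)y\to7/6$, we obtain
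$$\bigl\{\operatorname{diag}\bigl(\tfrac12N'1_t+\tfrac23N1_t\bigr)-\tfrac12N-\tfrac23N'\bigr\}B_t\approx\tfrac76tB_t,\tag{12}$$
$$N'B_t\approx0,\tag{13}$$
$$\bigl\{E-\tfrac13E'-\tfrac23\operatorname{diag}(E1_t)\bigr\}B_t\approx0.\tag{14}$$
For any $t\times t$ matrix $P$, we have $\|PB_t\|_1\le2\|P\|_1$. Also, the diagonals of $P$ and $PB_t$ differ by at most $\|P\|_1/t$ in $\|\cdot\|_1$.

Put $u=N'1_t/t$. By (13), $N\approx1_tu'$. Since $1_t'u=t+o(t)$, this gives $N1_t\approx t1_t$. The diagonal of (12) then gives $tu\approx t1_t$, and so $N\approx J_t$. Thus $N_{ab}=1$, and hence $|E_{ab}|=1$, for all but $o(t^2)$ pairs.

On the other hand, the diagonal of (14) gives $E1_t\approx0$. Then (14) reduces to $E\approx\frac13E'B_t$, so that $\|E\|_1\le\frac23\|E\|_1+o(t^2)$. Hence $E\approx0$, a contradiction. $\square$

For the $E$-criterion and $n=t(t-1)$, Theorem 4 gives $\Phi_n\le(1-c_0t/n)\tilde\Phi_n$, and $\Phi_{n+m}<\tilde\Phi_n$ whenever $m<c_0t$. Both outer inequalities of Corollary 1 therefore have the correct order.

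## 6. Examples

We take $k=3$ and $\Sigma=I_3$. Efficiencies are relative to the universally optimal approximate design, whose information matrix is the same for both models.

First, repetition alone may achieve nothing. For $t=2$, the design with blocks $(1\,1\,2)$ and $(2\,2\,1)$ is universally optimal for the undirectional model. Under the directional model, the parameters $\tau=(1,-1)'$, $\lambda=4\tau$ and $\rho=2\tau$ give a constant mean within each block. So $C_d=0$ however often the two blocks are repeated.

Next, consider $d_t$ with no block reversed. It is symmetric in the treatments, and Lemma 4 of Zheng (2015) gives $\operatorname{tr}C_{d_t}=2n(t-2)/(2t-3)$. Its efficiency under the directional model is
$$\frac{12(t-1)(t-2)}{(2t-3)(7t-8)},$$
which tends to $6/7$. By Theorem 2(i), suitable reversals and a fraction of at most $9/(t-1)$ of additional blocks recover the whole loss. By Theorem 4, a fraction of order $1/t$ is necessary.

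Finally, good reversals of $d_t$ can sometimes be written down. Let $t\equiv1\pmod4$ be a prime power, label the treatments by the field of order $t$, and reverse $(a\,a\,b)$ when $a-b$ is not a square. The matrix $E$ of Section 5 is then symmetric, with $E1_t=0$ and $E^2=tB_t$. The submatrices of $A_e$ for $(\tau,\delta)$ and $(\alpha,\delta)$ are $E/3$ and $2E/3$, and $D_eB_t=\frac13(10t-6)B_t$. It follows that $C_e$ is completely symmetric, with efficiency
$$1-\frac{(2t-1)^2}{(7t-8)(5t^2-9t+3)}$$
under the $A$-, $D$-, $E$- and $T$-criteria. Reversal thus raises the efficiency from $0.762$ to $0.964$ for $t=5$, and from $0.830$ to $0.990$ for $t=13$.

These values show that the worst-case constants can be conservative for a particular design. For a general design, our proof establishes that a matching extension exists but does not give an efficient way to find it.

## Appendix: Proof of Lemma 5

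The argument is the upper barrier of Batson, Spielman and Srivastava (2012); see de Carli Silva, Harvey and Sato (2016) for matrices of higher rank.

We may assume $p\ge1$ and, after a congruence on the range of $S$, that $S=I_p$. Define $\phi$ and $h$ by
$$\phi=\frac{(n-m)\sqrt p}{\sqrt p+\sqrt m},\qquad\frac1h=\frac{(n-m)\sqrt m}{\sqrt p+\sqrt m}.$$
We choose indices one at a time. Writing $M$ for the sum of the chosen matrices, we maintain $M<uI$ and $\operatorname{tr}(uI-M)^{-1}\le\phi$. Initially $M=0$ and $u=p/\phi$.

Put $R=\{(u+h)I-M\}^{-1}$, so that $\operatorname{tr}R+h\operatorname{tr}R^2\le\phi$. The $n$ nonnegative numbers
$$\frac{\operatorname{tr}(R^2S_i)}{h\operatorname{tr}R^2}+\operatorname{tr}(RS_i)$$
add up to at most $1/h+\phi=n-m$. More than $n-m$ indices are unused, so one of them has a value below $1$. For this index, $R^{-1}-S_i>0$ and
$$\operatorname{tr}(R^{-1}-S_i)^{-1}\le\operatorname{tr}R+\frac{\operatorname{tr}(R^2S_i)}{1-\operatorname{tr}(RS_i)}\le\phi.$$
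We may thus add $S_i$ to $M$ and $h$ to $u$. After $m$ steps, $u=p/\phi+mh=(\sqrt p+\sqrt m)^2/(n-m)$. $\square$

## References

Allen-Zhu, Z., Li, Y., Singh, A. and Wang, Y. (2021). Near-optimal discrete optimization for experimental design: A regret minimization approach. *Math. Program.* **186** 439–478.

Bailey, R. A. and Druilhet, P. (2004). Optimality of neighbor-balanced designs for total effects. *Ann. Statist.* **32** 1650–1661.

Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41** 1704–1721.

Bownik, M. (2023). On Akemann–Weaver conjecture. arXiv:2303.12954.

Box, G. E. P. and Hunter, J. S. (1961). The $2^{k-p}$ fractional factorial designs, I. *Technometrics* **3** 311–351.

de Carli Silva, M. K., Harvey, N. J. A. and Sato, C. M. (2016). Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms* **12** Art. 9.

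Druilhet, P. (1999). Optimality of neighbour balanced designs. *J. Statist. Plann. Inference* **81** 141–152.

Ezeunala, E. and Jiang, H. (2026). Kadison–Singer in deterministic polynomial time. arXiv:2609.17266.

Georgiou, S. D., Evangelaras, H. and Stylianou, S. (2026). Exact optimality and foldover designs in order-of-addition experiments. arXiv:2611.08793.

Jadbabaie, A., Saberi, A. and Sra, S. (2026). Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855.

Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In *A Survey of Statistical Design and Linear Models* 333–353. North-Holland, Amsterdam.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.* **12** 363–366.

Kunert, J. and Martin, R. J. (2000). On the determination of optimal designs for an interference model. *Ann. Statist.* **28** 1728–1742.

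Kunert, J. and Mersmann, S. (2011). Optimal designs for an interference model. *J. Statist. Plann. Inference* **141** 1623–1632.

Kushner, H. B. (1997). Optimal repeated measurements designs: The linear optimality equations. *Ann. Statist.* **25** 2328–2344.

Kyng, R., Luh, K. and Song, Z. (2020). Four deviations suffice for rank 1 matrices. *Adv. Math.* **375** 107366.

Li, K., Zheng, W. and Ai, M. (2015). Optimal designs for the proportional interference model. *Ann. Statist.* **43** 1596–1616.

Marcus, A. W., Spielman, D. A. and Srivastava, N. (2015). Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* **182** 327–350.

Nikolov, A., Singh, M. and Tantipongpipat, U. (2019). Proportional volume sampling and approximation algorithms for A-optimal design. In *Proc. 30th ACM–SIAM Symposium on Discrete Algorithms* 1369–1386.

Pukelsheim, F. and Rieder, S. (1992). Efficient rounding of approximate designs. *Biometrika* **79** 763–770.

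Silverstein, J. W. and Bai, Z. D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* **54** 175–192.

Zheng, W. (2015). Universally optimal designs for two interference models. *Ann. Statist.* **43** 501–518.

Zheng, W., Ai, M. and Li, K. (2017). Identification of universally optimal circular designs for the interference model. *Ann. Statist.* **45** 1462–1487.
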